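# A Short Proof of Arbitrage Freeness Under Bounded Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of paying forecasters of a binary event so that honesty is uniquely optimal and no coalition can gain without risk. Freeman, Pennock, Peters, and Waggoner (2020) showed that their rule $M^k$ achieves this for $n$ agents whose reports lie in $(\epsilon,1-\epsilon)$, for every even $k>\frac{n+2}{2\epsilon}$. We prove their theorem from one identity and the convexity of $z^k$. The idea is to assign each coalition a single belief under which its reports are already optimal. The same few lines give both strict properness and arbitrage freeness, with a smaller bound on $k$ and with misreports allowed anywhere in $[0,1]$. For even $k>n$, the identity also determines exactly when arbitrage is possible.

## 1 Introduction

A harbor authority, the *principal*, wants to know how likely it is that a storm will close the port next week. It hires two agents and pays each one Brier's (1950) score $1-(x-\hat p)^2$, where $\hat p$ is the agent's report and $x\in\{0,1\}$ records whether the port closed. This payment is *strictly proper*: an agent acting alone does best in expectation by being honest. But the agents need not act alone. If their beliefs are $0.3$ and $0.7$, honesty earns them $0.91+0.51=1.42$ in total, whatever the weather. If both say $0.5$, they earn $1.50$, and the principal never learns that they disagreed.

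French (1985) noticed such riskless gains for concave scoring rules. Chun and Shachter (2011) named them *arbitrage*, found them in many other mechanisms, and asked whether any strictly proper mechanism avoids them. The main theorem of Freeman et al. (2020, Theorem 3) gives a positive answer for bounded reports. Their strictly proper rule $M^k$ admits no arbitrage when all $n$ reports lie in $(\epsilon,1-\epsilon)$ and the even integer $k$ exceeds $\frac{n+2}{2\epsilon}$. Neyman and Roughgarden (2022) later answered the question in full, for unrestricted reports and any finite set of outcomes. They use a different family of rules, so their theorem implies the existence statement of Freeman et al. but not the statement about $M^k$. For the latter, we know of no earlier proof except the original.

For a binary event, the two papers follow the same plan. They write a coalition's total payment as a function of the sum of its reports, and then show that this function is monotone over the whole allowed range, in opposite directions for the two outcomes. Freeman et al. differentiate the total, factor and bound the derivative, and treat the second outcome by symmetry. Neyman and Roughgarden split into cases by coalition size and locate the vertex of a parabola. In both papers, properness is a separate argument.

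First, in Section 3, we prove the theorem about $M^k$ without establishing monotonicity. We write down a probability $\pi$ such that the coalition's current reports maximize its expected total payment under $\pi$. Any deviation that changes the totals must then lose in some outcome. No payment is differentiated, and neither the outcome nor the direction of the deviation needs a case distinction. The bound on reports is used only to check that $0\le\pi\le1$. For a coalition of one, $\pi$ is the agent's own report, so strict properness is a special case. The conclusion is also stronger: any even $k\ge 1+\frac{n}{2\epsilon}$ works, and only the coalition's mean report before the deviation has to lie in $[\epsilon,1-\epsilon]$.

Second, in Section 4, we add two supplements that the main proof does not use. For even $k>n$, we show that the condition $0\le \pi\le 1$ is also necessary, which gives the exact threshold for $k$ in that range. For readers who want only the existence of some suitable rule for a binary event, we shorten the argument of Neyman and Roughgarden for one of their rules.

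The rule $M^k$, and the fact that a coalition's total depends on its reports only through their sum, are due to Freeman et al. Excluding domination by exhibiting a belief is a classical device of decision theory (Wald 1950). Predd et al. (2009) treat the link between beliefs and non-domination for scoring rules, and Freeman et al. use a belief in this way when analyzing weakly proper scoring rules (their Theorem 4). Deriving properness from tangent lines goes back to McCarthy (1956) and Savage (1971). What we add is the explicit belief $\pi$, and the identity that extends the tangent-line argument from one agent to a coalition.

## 2 Preliminaries

We use the model of Freeman et al. (2020). The agents $N=\{1,\dots,n\}$ forecast an event $X\in\{0,1\}$. A *profile* $\hat{\mathbf p}\in[0,1]^n$ lists their reported probabilities that $X=1$. A *contract function* $\Pi$ pays agent $i$ the real amount $\Pi_i(\hat{\mathbf p},x)$ when $X=x$. A *coalition* is a nonempty set $C\subseteq N$, and we write

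$$
\Pi_C(\hat{\mathbf p},x)=\sum_{i\in C}\Pi_i(\hat{\mathbf p},x),
\qquad
\Pi_C(\hat{\mathbf p};p)=p\,\Pi_C(\hat{\mathbf p},1)+(1-p)\,\Pi_C(\hat{\mathbf p},0).
$$

The second expression makes sense for every real $p$. For $p\in[0,1]$, it is the coalition's expected total under belief $p$.

A *deviation* of $C$ from a profile $\mathbf r$ is a profile $\mathbf q$ that agrees with $\mathbf r$ outside $C$. The contract function is *strictly proper* if $\Pi_{\{i\}}(\mathbf q;r_i)<\Pi_{\{i\}}(\mathbf r;r_i)$ for every agent $i$, every profile $\mathbf r$, and every deviation $\mathbf q\ne\mathbf r$ of $\{i\}$.

A deviation $\mathbf q$ is an *arbitrage for $C$ at $\mathbf r$* if $\Pi_C(\mathbf q,x)\ge\Pi_C(\mathbf r,x)$ for both outcomes, with strict inequality for at least one. We call $\Pi$ *arbitrage free on* $I\subseteq[0,1]$ if this never happens with $\mathbf q,\mathbf r\in I^n$.

**Tangent inequality.** For even $k\ge2$, the function $z\mapsto z^k$ is strictly convex on $\mathbb R$. Its tangent at $u$, evaluated at $t$, therefore satisfies

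$$
k\,t\,u^{k-1}-(k-1)\,u^k\;\le\;t^k,\qquad\text{with equality exactly when }u=t. \tag{1}
$$

This is the only outside fact that the main proof needs.

## 3 A Supporting Belief for Every Coalition

Let $k\ge2$ be even. The rule of Freeman et al. pays

$$
M^k_i(\hat{\mathbf p},x)=\Big(\sum_{j\in N}\hat p_j-\frac n2\Big)^{k}+k\,(x-\hat p_i)\Big(\sum_{j\in N}\hat p_j-\frac n2\Big)^{k-1}.
$$

Given a profile $\mathbf r$ and a coalition $C$ of size $m$, put

$$
t=\sum_{j\in N}r_j-\frac n2,\qquad
\bar r=\frac1m\sum_{i\in C}r_i,\qquad
\pi=\bar r-\frac{m-1}{m}\cdot\frac{t}{k-1}.
$$

We call $\pi$ the *supporting belief* of $C$ at $\mathbf r$, although it may fall outside $[0,1]$.

**Lemma 1.** *Let $m<k$. Every deviation $\mathbf q$ of $C$ from $\mathbf r$ either leaves the total payment to $C$ unchanged in both outcomes or satisfies $M^k_C(\mathbf q;\pi)<M^k_C(\mathbf r;\pi)$. The second alternative holds whenever the sum of the reports changes.*

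*Proof.* Let $u=\sum_{j\in N} q_j-\frac n2$ and $\lambda=\frac{k-m}{k-1}>0$. Only the members of $C$ have moved, so

$$
\sum_{i\in C}q_i=m\bar r+u-t=m\pi+u-\lambda t .
$$

Adding up their payments gives

$$
\begin{aligned}
M^k_C(\mathbf q,x)&=m\,u^k+k\,(mx-m\pi-u+\lambda t)\,u^{k-1}\\
&=\lambda\big(k\,t\,u^{k-1}-(k-1)\,u^k\big)+km\,(x-\pi)\,u^{k-1}.
\end{aligned}
\tag{2}
$$

This depends on $\mathbf q$ only through $u$, so both totals are unchanged if $u=t$. Weighting the outcomes $1$ and $0$ by $\pi$ and $1-\pi$ removes the last term. By (1), what remains is strictly smaller for $u\ne t$ than for $u=t$. $\square$

In words, (2) splits the coalition's payment into a sure amount and a bet on $X$ at price $\pi$. The sure amount is largest if the coalition keeps its sum, and the bet is worth nothing to someone who believes $\pi$. The formula for $\pi$ is easy to rediscover. Under a belief $p$, the expected total has the form $a\,u^{k-1}-(k-m)u^k$ with $a$ affine in $p$, and $\pi$ is the value of $p$ that puts the peak at $u=t$.

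To obtain the main theorem, we check that $\pi$ is a probability.

**Theorem 2.** *Let $k\ge2$ be even and let $0<\epsilon<\frac12$. The rule $M^k$ is strictly proper. If $k\ge1+\frac n{2\epsilon}$, then no coalition has an arbitrage at a profile where its mean report lies in $[\epsilon,1-\epsilon]$. In particular, $M^k$ is arbitrage free on $(\epsilon,1-\epsilon)$ whenever $k>\frac{n+2}{2\epsilon}$.*

*Proof.* For $C=\{i\}$ we have $\pi=r_i$, and every misreport changes the sum. So Lemma 1 with $m=1$ is strict properness.

Now let $k\ge1+\frac n{2\epsilon}$ and $\bar r\in[\epsilon,1-\epsilon]$. Then $m\le n<k$, and

$$
|\pi-\bar r|\le\frac{|t|}{k-1}\le\frac{n/2}{k-1}\le\epsilon ,
$$

so $\pi\in[0,1]$. By Lemma 1, a deviation either changes neither total, or lowers a convex combination of the two totals and hence lowers one of them. It is therefore not an arbitrage. The last claim follows because $\frac{n+2}{2\epsilon}>1+\frac n{2\epsilon}$. $\square$

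For $\epsilon\ge\frac12$ the interval $(\epsilon,1-\epsilon)$ is empty, so Theorem 2 contains the whole of the theorem of Freeman et al. The next example shows why $\pi$ has to differ from the coalition's mean report.

**Example 1.** Take $k=6$, $\mathbf r=(0.1,0.1,0.1,0.5,0.7)$, and $C=\{4,5\}$. Then $t=-1$, $\bar r=0.6$, and $\pi=0.7$. The coalition receives $9.2$ if $X=0$ and $-2.8$ if $X=1$. If agent 5 reports $0.6$ instead, the totals become about $14.17$ and $-5.15$. Under the belief $\bar r$, this raises the expected total from $2$ to about $2.58$, so $\bar r$ cannot certify that the deviation carries risk. Under $\pi$, the expected total falls from $0.8$ to about $0.64$.

Since $\pi$ depends only on the starting profile, the principal does not have to enforce the bound on reports. With $k\ge1+\frac n{2\epsilon}$, a coalition whose mean belief lies in $[\epsilon,1-\epsilon]$ cannot risklessly improve on honesty, even if reports of $0$ and $1$ are accepted from everyone.

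## 4 Exact Bounds and Unrestricted Reports

The proof of the main theorem is complete. In this section we show that for $k>n$ the supporting belief detects every arbitrage opportunity under $M^k$. We then turn to a rule that needs no bound on reports.

### 4.1 When $M^k$ Admits Arbitrage

**Theorem 3.** *Let $k>n$ be even. Under $M^k$, a coalition has an arbitrage at $\mathbf r$ if and only if its supporting belief lies outside $[0,1]$. In that case it has one arbitrarily close to $\mathbf r$.*

*Proof.* If $\pi\in[0,1]$, then Lemma 1 excludes arbitrage as before. For the converse, the derivative of (2) with respect to $u$ is

$$
k(k-1)\,u^{k-2}\big(\lambda(t-u)+m(x-\pi)\big).
$$

Suppose that $\pi<0$. Since $|\pi-\bar r|\le\frac{n/2}{k-1}\le\frac12$, we have $\bar r<\frac12$, so the coalition has room to raise its sum. For both outcomes, the derivative is positive at all nonzero $u$ near $t$. Any sufficiently small increase therefore raises both totals. If $\pi>1$, then $\bar r>\frac12$ and the derivative is negative at all nonzero $u$ near $t$, so any sufficiently small decrease raises both totals. $\square$

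**Corollary 4.** *Let $k>n$ be even and let $0<\epsilon<\frac12$. Then $M^k$ is arbitrage free on $(\epsilon,1-\epsilon)$ if and only if*

$$
k\;\ge\;1+\Big(\frac1{2\epsilon}-1\Big)\max_{m\in\{1,\dots,n\}}\frac{(m-1)(n-2m)}{m}. \tag{3}
$$

*Proof.* The set of allowed profiles is open. By Theorem 3, arbitrage freeness thus holds exactly when $\pi\in[0,1]$ for every coalition and every allowed profile. Replacing each $r_j$ by $1-r_j$ turns $\pi$ into $1-\pi$, so it is enough to test $\pi\ge0$.

As an affine function of $\mathbf r$, the belief $\pi$ has coefficient $\lambda/m>0$ on each member's report and a nonpositive coefficient on every other report. Its infimum is therefore its value when the members report $\epsilon$ and the others report $1-\epsilon$. There $t=(n-2m)(\frac12-\epsilon)$, so the infimum equals

$$
\epsilon-\frac{(m-1)(n-2m)}{m}\cdot\frac{\frac12-\epsilon}{k-1}.
$$

This is nonnegative for every $m$ exactly when (3) holds. $\square$

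Freeman et al. discuss the case $n=5$ and $\epsilon=0.1$, where their bound requires $k\ge36$. The right side of (3) equals $3$, so $k=6$ already suffices. The payment scale $(n/2)^k$ drops from more than $10^{14}$ to about $244$.

### 4.2 A Rule for Unrestricted Reports

The rule in this subsection is due to Neyman and Roughgarden (2022), as are its factorization and the monotonicity argument. We only change coordinates, so that the monotonicity can be read from the signs of two coefficients.

Given a profile and an outcome $x$, let $e_j=|x-\hat p_j|$ be the error of agent $j$, and let $E=1+\sum_{j\in N}e_j$. Pay

$$
Q_i(\hat{\mathbf p},x)=(E-e_i)^2-e_i^2=E\,(E-2e_i).
$$

For $n\ge2$, this is their two-outcome rule with parameter $\alpha=-4(n-1)$, up to a positive affine transformation. Their theorem also covers other parameters and more outcomes, which we do not reprove.

**Theorem 5** (Neyman and Roughgarden). *For a binary event, $Q$ is strictly proper and arbitrage free on $[0,1]$.*

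*Proof.* The term $(E-e_i)^2$ does not involve $\hat p_i$, and $-e_i^2$ has expectation $-(\hat p_i-p)^2-p(1-p)$ under belief $p$. So $Q$ is strictly proper.

For a coalition $C$ of size $m$, let $B=1+\sum_{j\notin C}e_j$, which no deviation of $C$ affects. Then

$$
Q_C=(m-2)E^2+2BE .
$$

On the range $E\ge B>0$, this is strictly increasing in $E$ if $m\ge2$ and strictly decreasing if $m=1$. The values of $E$ in the two outcomes add up to $n+2$. A deviation therefore either preserves both values, and with them both totals, or moves them in opposite directions and lowers one total. $\square$

## 5 Conclusion

Under $M^k$, a coalition of fewer than $k$ agents is paid like a single forecaster with belief $\pi$. Strict properness and arbitrage freeness under bounded reports both follow from this observation, and the bound on reports serves only to keep $\pi$ in $[0,1]$.

Our analysis concerns binary events, and its exact form assumes $k>n$. For coalitions with $m\ge k$, the factor $\lambda$ in (2) is no longer positive, and we have not determined the exact threshold when $k\le n$. It would also be interesting to know which rules for more than two outcomes have equally explicit supporting beliefs.
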